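# A Cheeger inequality for graph coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph coarsening merges nodes into supernodes and adds up the edge weights between them. It underlies multilevel clustering and graph pooling, yet the guarantees available for general graphs say little once only a few supernodes remain. We prove that every connected weighted graph has, for every $k\ge2$ below its number of nodes, a coarsening with at most $4k$ supernodes whose normalized Laplacian eigenvalues satisfy
$$\lambda_j\le\tilde\lambda_j\le O(\log^{3/2}k)\,\frac{\lambda_j}{\sqrt{\lambda_{k+1}}}\qquad\text{for all }j\le k .$$
The same coarsening approximates every feature matrix while raising its Dirichlet energy by at most the same factor. The bound does not involve the number of nodes and needs no eigengap or generative model. Its dependence on $\lambda_{k+1}$ is optimal for every $j$, and a factor $\sqrt{\log k}$ is unavoidable. With exactly $k$ supernodes, the loss can be linear in $k$.

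## 1 Introduction

Many graph algorithms first replace their input by a much smaller graph whose nodes are groups of original nodes. This step appears in graph partitioning (Karypis & Kumar, 1998), community detection (Blondel et al., 2008) and graph neural networks (Ying et al., 2018). Bhatia et al. (2024) use it to cluster attributed graphs. They learn an assignment matrix $C$ together with coarse features that are smooth for the coarsened Laplacian $C^T\Theta C$ and that reconstruct the original features. They also warn that much information can be lost when a graph is reduced to one supernode per class.

This raises a basic question: how much must be lost? Existing guarantees for coarsening are strong when the reduction is mild or the graph is a regular mesh. Cheeger inequalities apply to all graphs, but each produces cuts for one eigenvalue. Neither shows that a single small quotient can retain the whole low end of the spectrum, whose eigenvalues may differ by many orders of magnitude.

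We answer the question up to logarithmic factors. The worst-case distortion of the best coarsening with $O(k)$ supernodes is $\lambda_{k+1}^{-1/2}$.

**Key Contributions.**

- We construct one coarsening with at most $4k$ supernodes that distorts each of the first $k$ eigenvalues by $O(\log^{3/2}k)/\sqrt{\lambda_{k+1}}$ (Theorem 1).
- We show that this coarsening controls the smoothness and reconstruction error of all feature matrices simultaneously.
- We give a graph decomposition in which matrix-valued budgets pay for cuts through flows. It turns random partitions that are good for one signal into a single partition that is good for all signals.
- We prove that the square root, a logarithmic factor and the additional supernodes are all necessary (Theorem 2).

**Notations.** $G$ is a connected graph on a set $V$ of $p$ nodes, with symmetric weights $A=(w_{xy})\ge0$. Loops are allowed. Put $d_x=\sum_yw_{xy}$, $D=\operatorname{diag}(d)$ and $\Theta=D-A$. For a scalar or vector signal $f$, let
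$$\|f\|^2=\sum_xd_x|f(x)|^2,\qquad \mathcal E(f)=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)|^2 .$$
Thus $\mathcal E(X)=\operatorname{tr}(X^T\Theta X)$ for a feature matrix $X$. The eigenvalues of $D^{-1}\Theta$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_p\le2$, with eigenvectors $u_j$ orthonormal for $\|\cdot\|$.

We write $w(S,S')$ for the total weight between two sets, and $d(S)$, $\mu(S)$, $M(S)$ for sums over $S$. The conductance of $S$ is $w(S,V\setminus S)/d(S)$. Also, $v^{\otimes2}=vv^T$ and $|v|_Y^2=v^TYv$. We fix $2\le k<p$ and set
$$\lambda=\lambda_{k+1},\qquad \ell=\log(k+1).$$
All constants in $O(\cdot)$ are absolute.

## 2 Related Works

We describe the closest results and the techniques that we borrow.

**Coarsening with Spectral Guarantees.** Loukas & Vandergheynst (2018) and Loukas (2019) bound coarse eigenvalues through restricted spectral approximation. The eigenvalue bound in Loukas (2019, Theorem 3.3) requires an error $\epsilon$ with $\epsilon^2<\lambda_2/\lambda_k$, and it leaves open how much reduction is possible. Kumar et al. (2023) and Bhatia et al. (2024) learn the coarsening by optimization, without a worst-case bound on the distortion. Li & Schild (2018) preserve the pseudoinverse form on a subspace by deleting, contracting and reweighting edges. Their output is not of the form $C^T\Theta C$.

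For shape-regular aggregates of diameter $H$ on a mesh of width $h$, piecewise constant interpolation is known to inflate energy by $O(H/h)$ (see Toselli & Widlund, 2005). Theorem 1 is a counterpart for arbitrary graphs.

**Cheeger Inequalities.** Lee et al. (2014) and Louis et al. (2012) obtain $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Li (2026) obtains exactly $k$, and reports that Lau did so independently. These results control the largest eigenvalue that we consider.

The closest result is that of Kwok et al. (2013). They approximate one eigenvector by a step function and find a cut of conductance $O(k)\lambda_2/\sqrt{\lambda_k}$. Their multiway versions likewise treat one eigenvalue at a time. We obtain the ratio $\lambda_j/\sqrt{\lambda_{k+1}}$ for all $j\le k$ in one quotient. Intersecting $k$ separate step approximations could require exponentially many supernodes.

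**Decomposition and Rounding.** We use the barrier method of Batson et al. (2012), in forms close to those of de Carli Silva et al. (2016) and Cohen et al. (2016). The random assignment is that of Calinescu et al. (2005). Treating boundary edges as node weight comes from Räcke (2002) and Goranci et al. (2021). Improving a cut by a flow follows Lang & Rao (2004) and Li (2026). Appendix B combines the ball selection of Mettu & Plaxton (2003) with a critical-radius argument in the spirit of Fefferman (1983) and Maz'ya's dyadic truncation.

## 3 Background

### 3.1 Graph Coarsening

A coarsening is a partition of $V$ into $N$ nonempty supernodes, with indicator matrix $C\in\{0,1\}^{p\times N}$. The coarse Laplacian and degree matrices are $\Theta_C=C^T\Theta C$ and $D_C=C^TDC$. Let $\tilde\lambda_1\le\dots\le\tilde\lambda_N$ be the eigenvalues of $D_C^{-1}\Theta_C$. They are the min–max values of $\mathcal E(f)/\|f\|^2$ over signals constant on supernodes. Hence $\tilde\lambda_j\ge\lambda_j$.

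### 3.2 Higher-Order Cheeger Inequality

**Lemma 1** (Li, 2026, Theorem 1.1). *There is an absolute constant $K_*$ such that $G$ has $k$ disjoint nonempty sets, each of conductance at most $K_*\sqrt{\lambda_k\ell}$.*

An edge meets at most two members of a disjoint family. So disjointly supported signals $g_a$ satisfy
$$\mathcal E\Big(\sum_ag_a\Big)\le2\sum_a\mathcal E(g_a).\tag{1}$$

### 3.3 Motivation and Problem Formulation

We seek a coarsening such that every signal $f$ has a nearby coarse signal $\tilde f$ of small energy. Closeness alone is not enough. A bound $\|f-\tilde f\|^2\le T\mathcal E(f)$ gives only $\mathcal E(\tilde f)\le(2+4T)\mathcal E(f)$, and $T$ is at least $1/\lambda_{N+1}$. To replace $T$ by about $\sqrt T$, the boundaries of the supernodes must be well placed for every signal at once.

## 4 Proposed Method

We work with the embedding $F_x=(u_j(x)/\sqrt{\lambda_j})_{j=2}^k\in\mathbb R^{k-1}$, which satisfies
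$$\sum_{\{x,y\}}w_{xy}(F_x-F_y)^{\otimes2}=I.\tag{2}$$
The aim is to round $F$ to $O(k)$ values with a small error in every direction. The next lemma reduces such a matrix bound to a sequence of scalar bounds. Write $\Psi(W)=\operatorname{tr}W^{-1}$.

**Lemma 2.** *Let $W\succ0$ and $0\ne H\succeq0$. There is $Y\succ0$ with $\operatorname{tr}(YH)\le1+\operatorname{tr}(W^{-1}H)$ such that every $B\succeq0$ with $\operatorname{tr}(YB)\le1$ satisfies*
$$W+H-B\succ0,\qquad \Psi(W+H-B)\le\Psi(W).$$

The proof is in Appendix A.

**Choice of centres.** For a finite set $\mathcal Z\subset\mathbb R^{k-1}$ and $Y\succeq0$, let $r_Y(x)=\min_{z\in\mathcal Z}|F_x-z|_Y$. Note that $|r_Y(x)-r_Y(y)|\le|F_x-F_y|_Y$.

**Lemma 3.** *Let $T=K_0\ell/\lambda\ge1$, where $K_0$ is a large absolute constant. There are a set $\mathcal Z$ of at most $2k$ centres and matrices $\Sigma_x\succeq0$ such that*
$$\sum_xd_x\Sigma_x\preceq TI,\qquad r_Y(x)^2\le\operatorname{tr}(Y\Sigma_x)\quad\text{for all }x\text{ and }Y\succeq0 .$$

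The proof is in Appendix B. Fix these centres and set
$$L=K_1\ell,\qquad \tau=L/\sqrt T,\qquad \Lambda=L\sqrt T .$$
Choose the absolute constant $K_1$ so that $L\ge40\log(54k^2)$ and $\tau\ge K_*\sqrt{\lambda\ell}$. Then
$$\Lambda=\tau T=O(\ell^{3/2}/\sqrt\lambda),\qquad \Lambda\tau=L^2 .$$

**Splitting into regions.** We next cut the graph into regions that can be rounded separately. Their number is unrestricted. Each node carries a weight $\mu_x$ that includes its cut edges, and a matrix budget $M_x$ that pays for this weight.

**Lemma 4.** *There are a partition of $V$ into regions, weights $\mu_x$ and matrices $M_x\succeq0$ with the following properties.*

- **(R1)** *If $x$ lies in the region $R$, then $\mu_x\ge\tau d_x+w(x,V\setminus R)$.*
- **(R2)** *$\mu_xr_Y(x)^2\le\operatorname{tr}(YM_x)$ for all $Y\succeq0$, and $M_x\succeq\Lambda\sum_yw_{xy}(F_x-F_y)^{\otimes2}$.*
- **(R3)** *$M(V)\preceq54\Lambda I$.*
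- **(R4)** *Call $R$ light if $\operatorname{tr}M(R)\le\Lambda/k$. If the region $R$ is not light, and $\bar F_R$ is the $\mu$-weighted mean of $F$ on $R$, then*
$$\sum_{x\in R}\mu_x(F_x-\bar F_R)^{\otimes2}\preceq2\Lambda\sum_{\{x,y\}\subset R}w_{xy}(F_x-F_y)^{\otimes2}.$$
- **(R5)** *There are disjoint nonempty unions of regions $S_1,\dots,S_k$ with $\mu(S_a)\le6\tau d(S_a)$.*

The proof is in Appendix C.

**Assignment of one region.** For a map $c:R\to\mathbb R^{k-1}$, define the new boundary weight and the error matrix
$$b_x=\sum_{y\in R:\,c(y)\ne c(x)}w_{xy},\qquad B_R=\sum_{x\in R}(\mu_x+b_x)(F_x-c(x))^{\otimes2}.$$

**Lemma 5.** *For every region $R$ and every $Y\succ0$, there is a map $c:R\to\mathcal Z$ with*
$$\operatorname{tr}(YB_R)\le17\operatorname{tr}(YM(R)),\qquad b(R)\le\mu(R).$$

The proof is in Appendix D. Once $c$ is defined on all of $V$, a *piece* is a nonempty intersection of a region with a level set of $c$.

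> **Algorithm 1: Coarsening with matrix budgets**
>
> 1. Construct the centres and regions. Put $H_R=34M(R)$, $\Lambda_1=34\cdot54\,\Lambda$ and $W=\Lambda_1I$.
> 2. While some unassigned region $R$ has $\operatorname{tr}(W^{-1}H_R)\le1$:
>    - take $Y$ from Lemma 2 for $(W,H_R)$, or $Y=I$ if $H_R=0$;
>    - assign $R$ by Lemma 5, and set $W\gets W+H_R-B_R$.
> 3. On each remaining region $R$, set $c=\bar F_R$.
> 4. In each $S_a$, make a piece of least conductance into a supernode. Group all other nodes by their value of $c$.

**Distortion Analysis.**

**Theorem 1.** *There is an absolute constant $K$ such that, for every connected weighted graph and every $2\le k<p$, Algorithm 1 returns a coarsening with $k\le N\le4k$ supernodes and the following properties.*

*(a) There is a matrix $P\in\mathbb R^{N\times p}$ such that, for every feature matrix $X$, the coarse features $X_C=PX$ satisfy*
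$$\operatorname{tr}(X_C^T\Theta_CX_C)\le\frac{K\ell^{3/2}}{\sqrt{\lambda_{k+1}}}\operatorname{tr}(X^T\Theta X),\qquad \|X-CX_C\|^2\le\frac{K\ell}{\lambda_{k+1}}\operatorname{tr}(X^T\Theta X).$$

*(b) For every $j\le k$,*
$$\lambda_j\le\tilde\lambda_j\le\frac{K\ell^{3/2}}{\sqrt{\lambda_{k+1}}}\,\lambda_j .$$

*Proof.* We first count the supernodes and bound the rounding error, and then deduce (a) and (b).

In Step 2, if $H_R=0$ then $B_R=0$ and $W$ is unchanged. Otherwise,
$$\operatorname{tr}(YB_R)\le\tfrac12\operatorname{tr}(YH_R)\le\tfrac12\big(1+\operatorname{tr}(W^{-1}H_R)\big)\le1 .$$
By Lemma 2, $W\succ0$ and $\Psi(W)<k/\Lambda_1$ throughout. By (R3), $\sum_RH_R\preceq\Lambda_1I$. Positivity of the final $W$ therefore shows that the regions assigned in Step 2 satisfy $\sum_RB_R\preceq2\Lambda_1I$.

Each remaining region has $\operatorname{tr}(W^{-1}H_R)>1$. These numbers sum to at most $\Lambda_1\Psi(W)<k$, so fewer than $k$ regions remain. Thus $c$ takes at most $3k$ values, and $k\le N\le4k$.

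No light region remains, because a light region has
$$\operatorname{tr}(W^{-1}H_R)\le\Psi(W)\operatorname{tr}H_R\le34\Lambda/\Lambda_1<1.$$
So (R4) and (2) bound the total error of Step 3 by $2\Lambda I$. With $\nu=\mu+b$, we conclude that
$$\sum_x\nu_x(F_x-c(x))^{\otimes2}\preceq3\Lambda_1I.\tag{3}$$
By (R1), $\nu_x$ is at least $\tau d_x$ plus the weight of the edges from $x$ to other pieces.

For (a), write a scalar signal as $f=\bar f+\xi^TF+f_1$, where $\bar f$ is constant and $f_1$ is orthogonal to $u_1,\dots,u_k$. Then
$$\mathcal E(f)=|\xi|^2+\mathcal E(f_1),\qquad \|f_1\|^2\le\mathcal E(f_1)/\lambda .$$
The signal $\tilde f=\bar f+\xi^Tc$ is constant on supernodes and linear in $f$. Define $P$ by $CPf=\tilde f$.

Put $g=\xi^T(F-c)$. By (3), $\sum_x\nu_xg(x)^2\le3\Lambda_1|\xi|^2$. Only edges between different pieces contribute to $\mathcal E(\tilde f)$, and on such an edge
$$(\tilde f(x)-\tilde f(y))^2\le3\big(\xi^T(F_x-F_y)\big)^2+3g(x)^2+3g(y)^2 .$$
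Summing over these edges, and using $\nu\ge\tau d$ for the second estimate, gives
$$\mathcal E(\tilde f)\le(3+9\Lambda_1)\mathcal E(f),\qquad \|f-\tilde f\|^2\le2\|g\|^2+2\|f_1\|^2\le T_1\mathcal E(f),\tag{4}$$
where $T_1=6\Lambda_1/\tau+2/\lambda=O(T)$. Applying (4) to each column of $X$ proves (a).

For (b), suppose first that $\lambda_j\le1/(4T_1)$. On the span of $u_1,\dots,u_j$, (4) gives $\|\tilde f\|\ge\|f\|/2$. The image of this span therefore has dimension $j$, and $\tilde\lambda_j\le4(3+9\Lambda_1)\lambda_j$.

Suppose instead that $\lambda_j>1/(4T_1)$. By Lemma 5 and (R5), $\nu(S_a)\le2\mu(S_a)\le12\tau d(S_a)$. So the piece chosen in $S_a$ has conductance at most $12\tau$. These $k$ pieces are supernodes, and (1) gives
$$\tilde\lambda_j\le\tilde\lambda_k\le24\tau\le96\,\tau T_1\lambda_j=O(\Lambda)\lambda_j .\qquad\blacksquare$$

Lemma 1 is needed only in the last case. Using the theorem of Lee et al. (2014) in its place gives (a), and gives (b) for $j\le k/2$.

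## 5 Integrating with Attributed Clustering

**Smoothness and reconstruction.** Let $\theta_{k+1}$ be the $(k+1)$-st smallest eigenvalue of $\Theta$. Add loops until every degree equals $d_{\max}$. This leaves $\Theta$ unchanged, and gives $\lambda=\theta_{k+1}/d_{\max}$ and $\|\cdot\|^2=d_{\max}\|\cdot\|_F^2$. Theorem 1(a) then bounds the two feature terms in the loss of Bhatia et al. (2024). For one matrix $C$ with at most $4k$ columns, every $X$ and every $\alpha>0$,
$$\min_{X_C}\Big\{\operatorname{tr}(X_C^T\Theta_CX_C)+\frac\alpha2\|X-CX_C\|_F^2\Big\}\le K\bigg(\ell^{3/2}\sqrt{\frac{d_{\max}}{\theta_{k+1}}}+\frac{\alpha\ell}{\theta_{k+1}}\bigg)\operatorname{tr}(X^T\Theta X).$$
Since $C$ does not depend on $X$, this also covers features learned after the graph is coarsened.

**Cutting the coarse graph.** Lift a second coarse eigenvector to $V$. Choose its sign so that its positive part $g$ is supported on at most half of the volume. Then $\mathcal E(g)\le\tilde\lambda_2\|g\|^2$. Let $0=t_0<\dots<t_s$ be the values of $g$, where $s<N$, and let $U_i=\{g\ge t_i\}$. We have
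$$\mathcal E(g)\ge\sum_i(t_i-t_{i-1})^2w(U_i,V\setminus U_i),\qquad \|g\|^2\le N\sum_i(t_i-t_{i-1})^2d(U_i).$$
So some $U_i$ has conductance at most $N\tilde\lambda_2=O(k\ell^{3/2})\lambda_2/\sqrt{\lambda_{k+1}}$. The case $j=2$ of Theorem 1 thus recovers the inequality of Kwok et al. (2013) up to the logarithmic factor, using only cuts of the coarse graph.

## 6 Extremal Examples

**Theorem 2.**

*(a) For the cycle on $p$ nodes, every coarsening with $N\ge k$ supernodes and every $2\le j\le k$ satisfy*
$$\tilde\lambda_j\ge\frac{k}{112N}\cdot\frac{\lambda_j}{\sqrt{\lambda_{k+1}}}.$$

*(b) For every $k\ge3$ there is a graph on which every coarsening with $k\le N\le4k$ has*
$$\tilde\lambda_k\ge\frac{\sqrt{\log k}}5\cdot\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}.$$

*(c) For every $k\ge2$ there is a graph on which every coarsening with $N=k$ has*
$$\tilde\lambda_k\ge\frac{k-1}2\cdot\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}.$$

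*Proof.* See Appendix E. ∎

## 7 Discussion

**Sharpness.** Theorems 1 and 2 determine the worst-case distortion up to a factor $O(\log k)$. They also make the warning of Bhatia et al. (2024) precise. Keeping exactly $k$ supernodes can cost a further factor linear in $k$, while allowing $4k$ reduces that factor to a polylogarithm.

**Efficiency.** The construction uses eigenvectors, two minimax steps, maximum flows and random assignments. We state it as an existence result and claim no running time bound.

**Limitations.** The optimal exponent of $\log k$ lies between $1/2$ and $3/2$, and we have not determined it. As in Bhatia et al. (2024), supernodes need not induce connected subgraphs. We also do not show that a particular training procedure finds a coarsening of this quality.

# Appendix

## A Proof of Lemma 2 (Barriers)

Let $W'=W+H$ and $\Delta=\Psi(W)-\Psi(W')$. By convexity of $\Psi$, $\Delta\ge\operatorname{tr}(W'^{-2}H)>0$. Take
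$$Y=W'^{-2}/\Delta+W'^{-1}.$$
The bound on $\operatorname{tr}(YH)$ follows from $W'^{-1}\preceq W^{-1}$.

Suppose $\operatorname{tr}(YB)\le1$, and put $t=\operatorname{tr}(W'^{-1}B)$. Then $t<1$ and $\operatorname{tr}(W'^{-2}B)\le\Delta(1-t)$. The matrix $Z=W'^{-1/2}BW'^{-1/2}$ satisfies $0\preceq Z\preceq tI$. Hence $W'-B\succ0$ and $(I-Z)^{-1}\preceq I+Z/(1-t)$. Therefore
$$\Psi(W'-B)\le\Psi(W')+\frac{\operatorname{tr}(W'^{-2}B)}{1-t}\le\Psi(W).\qquad\blacksquare$$

Appendix B also needs a lower barrier.

**Lemma 6.** *Let $0\ne Q\succeq0$, $U\succ0$, $\Phi(U)=\operatorname{tr}(QU^{-1})$ and $0<\eta<1/\Phi(U)$. There is a symmetric $Y'$ with $\operatorname{tr}(Y'Q)\ge1/\eta-\Phi(U)$ such that every $v$ with $v^TY'v\ge1$ satisfies*
$$U-\eta Q+vv^T\succ0,\qquad \Phi(U-\eta Q+vv^T)\le\Phi(U).$$

*Proof.* Let $a_i$ be the eigenvalues of $U^{-1/2}QU^{-1/2}$. Since $\eta\sum_i a_i<1$, we have $U'=U-\eta Q\succ0$. The eigenvalues of $QU'^{-1}$ are $e_i=a_i/(1-\eta a_i)$, and $e_i=a_i+\eta a_ie_i$. Put
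$$\Delta=\Phi(U')-\Phi(U)=\eta\sum_i a_ie_i>0,\qquad Y'=U'^{-1}QU'^{-1}/\Delta-U'^{-1}.$$
If $v^TY'v\ge1$, the Sherman–Morrison formula gives
$$\Phi(U'+vv^T)=\Phi(U')-\frac{v^TU'^{-1}QU'^{-1}v}{1+v^TU'^{-1}v}\le\Phi(U).$$
By Cauchy–Schwarz, $\Delta^2\le\eta\sum_i a_ie_i^2$. So $\sum_i e_i^2=\Delta/\eta+\eta\sum_i a_ie_i^2\ge\Delta/\eta+\Delta^2$. It follows that
$$\operatorname{tr}(Y'Q)=\frac1\Delta\sum_i e_i^2-\Phi(U')\ge\frac1\eta-\Phi(U).\qquad\blacksquare$$

## B Proof of Lemma 3 (Centres)

### B.1 One feature matrix

**Lemma 7.** *There is $T_0=O(\ell/\lambda)$, with $T_0\ge1/\lambda$, such that every $X:V\to\mathbb R^n$ admits a partition of $V$ into at most $k$ sets with $\|X-\Pi X\|^2\le T_0\mathcal E(X)$. Here $\Pi$ takes degree-weighted means on the sets.*

*Proof.* Define symmetric nonnegative weights
$$(w'_{xy})=D\sum_{t\ge0}\lambda(1+\lambda)^{-t-1}(D^{-1}A)^t .$$
This graph has the same degrees and eigenvectors as $G$, and its eigenvalues are $\lambda_j/(\lambda+\lambda_j)$. Its energy $\mathcal E'$ therefore satisfies $\mathcal E'\le\mathcal E/\lambda$ and $\mathcal E'\le\|\cdot\|^2$. Moreover, $\mathcal E'(g)\ge\|g\|^2/2$ when $g$ is orthogonal to $u_1,\dots,u_k$.

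Let $\rho_x=d_x\sum_{j\le k}u_j(x)^2$, so that $\rho(V)=k$. Split any $g$ into its projection on the first $k$ eigenvectors and the remainder. Applying Cauchy–Schwarz pointwise to the projection gives
$$\|\mathbf 1_Sg\|^2\le2\rho(S)\|g\|^2+4\mathcal E'(g)\qquad\text{for all }S\subseteq V.\tag{5}$$

Call a set *large* if it supports a nonzero $g$ with $\mathcal E'(g)\le\|g\|^2/5$. The set $V$ is large. By (1) for $\mathcal E'$, there are no $k+1$ disjoint large sets.

Let $s(x)$ be the least $s\ge0$ for which $\mathcal B(x,s)=\{y:|X_y-X_x|\le s\}$ is large. Then $|s(x)-s(y)|\le|X_x-X_y|$. Scan the nodes in increasing order of $s$, and keep $x$ if $\mathcal B(x,s(x))$ misses all balls kept so far. At most $k$ nodes are kept, and each $X_x$ is within $2s(x)$ of the value at a kept node. Assigning each node to its nearest kept value gives $\|X-\Pi X\|^2\le4\|s\|^2$. It remains to bound $\|s\|$.

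*Claim.* If $\sigma>0$ and $h\ge0$ vanishes outside $\{s>\sigma\}$, then
$$\|h\|^2\le200\,\mathcal E'(h)+\frac{400\sqrt{\log(200k)}}{\sigma}\sum_{\{x,y\}}w'_{xy}h(x)h(y)|X_x-X_y|.\tag{6}$$

To prove this, normalize $\|h\|=1$ and put $\epsilon=1/200$. Choose $\theta$ with $e^{-\sigma^2/(8\theta^2)}=\epsilon/k$. Let $\varphi$ be the density of $\mathcal N(0,\theta^2I_n)$, and set $h_z(x)=h(x)\sqrt{\varphi(z-X_x)}$. We use the identity
$$\int\sqrt{\varphi(z-X_x)\varphi(z-X_y)}\,dz=e^{-|X_x-X_y|^2/(8\theta^2)}.\tag{7}$$
It gives
$$\mathcal H:=\int\mathcal E'(h_z)\,dz=\mathcal E'(h)+2\sum_{\{x,y\}}w'_{xy}h(x)h(y)\big(1-e^{-|X_x-X_y|^2/(8\theta^2)}\big).$$
Since $1-e^{-t}\le\sqrt t$, (6) follows once $\mathcal H>\epsilon$. Suppose that $\mathcal H\le\epsilon$.

Draw $z$ with density $\|h_z\|^2$ and put $g_z=h_z/\|h_z\|$. Then $\mathbb E\,\mathcal E'(g_z)=\mathcal H$. Given $z$, draw nodes $x,y$ independently from the law $d\cdot g_z^2$. Conditionally on $x$, the point $z$ has density $\varphi(z-X_x)$. Define
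$$S_{x,z}=\{v:\ |X_v-X_x|>\sigma,\ \varphi(z-X_v)\ge\varphi(z-X_x)\}.$$
Given $x$, (7) shows that each node belongs to $S_{x,z}$ with probability at most $\epsilon/k$. So $\mathbb E\rho(S_{x,z})\le\epsilon$. The symmetry between $x$ and $y$, followed by (5), yields
$$\Pr\big(|X_x-X_y|>\sigma\big)\le2\Pr(y\in S_{x,z})\le4\epsilon+8\mathcal H\le12\epsilon .$$

Let $g'$ be the restriction of $g_z$ to $\mathcal B(x,\sigma)$. The last probability equals $\mathbb E\|g_z-g'\|^2$. Hence some pair $(x,z)$ with $h(x)>0$ has $\mathcal E'(g_z)+\|g_z-g'\|^2\le13\epsilon$. For this pair,
$$\mathcal E'(g')\le26\epsilon,\qquad \|g'\|^2\ge1-13\epsilon .$$
Thus $\mathcal B(x,\sigma)$ is large, contradicting $s(x)>\sigma$. This proves the claim.

For each $i\in\mathbb Z$, apply (6) with $\sigma=2^i$ and $h_i=\min\{(s-2^i)_+,2^i\}$. The $h_i$ are nondecreasing functions of $s$ and sum to $s$. They satisfy
$$\sum_ih_i^2\ge\frac{s^2}{16},\qquad \sum_i\mathcal E'(h_i)\le\mathcal E'(X),\qquad \sum_i\frac{h_i(x)h_i(y)}{2^i}\le\min\{s(x),s(y)\}.$$
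Summing and applying Cauchy–Schwarz gives
$$\|s\|^2/16\le200\,\mathcal E'(X)+400\sqrt{\log(200k)}\,\|s\|\sqrt{\mathcal E'(X)} .$$
Hence $\|s\|^2\le O(\ell)\mathcal E'(X)\le O(\ell/\lambda)\mathcal E(X)$. ∎

### B.2 All directions at once

For a nonempty set $S$, let $z_S$ be the degree-weighted mean of $F$ on $S$, and let $\Omega_S=\sum_{x\in S}d_x(F_x-z_S)^{\otimes2}$. For each $Y\succeq0$, Lemma 7 applied to $Y^{1/2}F$ gives a partition with $\sum_S\operatorname{tr}(Y\Omega_S)\le T_0\operatorname{tr}Y$. By the minimax theorem, there is a random partition into at most $k$ sets with
$$\sum_Sq_S\Omega_S\preceq T_0I,$$
where $q_S$ is the probability that $S$ is one of its sets.

Use orthonormal coordinates for the norm $\|\cdot\|$ on signals. Put $v_S=\mathbf 1_S/\|\mathbf 1_S\|$ and $Q=\mathbb E\,\Pi=\sum_Sq_Sv_Sv_S^T$. Then $\operatorname{tr}Q\le k$. Decomposing $f=\bar f+\xi^TF+f_1$ as in Section 4 gives
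$$\langle f,(I-Q)f\rangle=\mathbb E\|f-\Pi f\|^2\le2T_0|\xi|^2+2\|f_1\|^2\le2T_0\mathcal E(f).\tag{8}$$

Start from $U=I$ and $W=4T_0I$. We perform $2k$ steps with $\eta=2/(3k)$ and $H=4T_0I/k$, maintaining $\Phi(U)\le k$ and $\Psi(W)<k/(4T_0)$. At each step, the matrices from Lemmas 2 and 6 satisfy
$$\sum_Sq_S\operatorname{tr}(Y\Omega_S)\le\frac k4\operatorname{tr}(YH)<\frac k2\le\sum_Sq_S\,v_S^TY'v_S .$$
Choose $S$ with $v_S^TY'v_S>\operatorname{tr}(Y\Omega_S)$, and give it weight $\alpha_S=1/(v_S^TY'v_S)$. Update
$$U\gets U-\eta Q+\alpha_Sv_Sv_S^T,\qquad W\gets W+H-\alpha_S\Omega_S .$$
Both matrices stay positive definite, and neither potential increases.

At the end, with sums over the $2k$ choices,
$$\sum\alpha_S\Omega_S\preceq12T_0I,\qquad \tfrac13I\preceq\tfrac43(I-Q)+\sum\alpha_Sv_Sv_S^T .$$
By (8) and $\langle v_S,f\rangle^2\le\|\mathbf 1_Sf\|^2$, every signal satisfies
$$\|f\|^2\le8T_0\mathcal E(f)+3\sum\alpha_S\|\mathbf 1_Sf\|^2 .$$

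Let $\mathcal Z$ consist of the chosen points $z_S$, and take $f=r_Y$. We have $\mathcal E(r_Y)\le\operatorname{tr}Y$ by (2), and $\|\mathbf 1_Sr_Y\|^2\le\operatorname{tr}(Y\Omega_S)$ for each chosen $S$. Therefore $\|r_Y\|^2\le44T_0\operatorname{tr}Y$ for all $Y\succeq0$.

A second use of the minimax theorem gives a random map $z:V\to\mathcal Z$ with $\sum_xd_x\,\mathbb E(F_x-z(x))^{\otimes2}\preceq44T_0I$. Take $\Sigma_x=\mathbb E(F_x-z(x))^{\otimes2}$, and choose $K_0$ so that $T\ge44T_0$. ∎

## C Proof of Lemma 4 (Regions)

For a node $x$ and an edge $e=\{x,y\}$, define
$$\Gamma_x=\frac{d_x\Sigma_x}{\sqrt T}+\sqrt T\sum_yw_{xy}(F_x-F_y)^{\otimes2},\qquad \Gamma_e=\frac{\Sigma_x+\Sigma_y}{\sqrt T}+\sqrt T(F_x-F_y)^{\otimes2}.$$
We have $|r_Y(x)^2-r_Y(y)^2|\le(r_Y(x)+r_Y(y))|F_x-F_y|_Y$. The arithmetic–geometric mean inequality, Lemma 3 and (2) give
$$|r_Y(x)^2-r_Y(y)^2|\le\operatorname{tr}(Y\Gamma_e),\qquad \sum_{e\subset S}w_e\Gamma_e\preceq\Gamma(S),\qquad \Gamma(V)\preceq3\sqrt T\,I,\tag{9}$$
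where $\Gamma(S)=\sum_{x\in S}\Gamma_x$.

Start with the single region $V$, with $\mu=\tau d$ and $M_x=L\Gamma_x$. Then (R1) and (R2) hold, and $M(V)\preceq3\Lambda I$. Weights and budgets will only increase, so $M_x\succeq L\Gamma_x$ at all times.

### C.1 Paying for a cut

Suppose $\emptyset\ne S\subsetneq R$ and $w(S,R\setminus S)\le\phi\mu(S)$, where $\phi\ge1/L$. The function $J(S')=w(S',R\setminus S')-\phi\mu(S')$ has a nonempty minimizer $S'$ over all subsets of $S$, and $J(S')\le0$. Comparing $S'$ with $S'\setminus S''$ shows that
$$w(S'',R\setminus S')\le w(S'',S'\setminus S'')+\phi\mu(S'')\qquad\text{for all }S''\subseteq S'.$$
By the max-flow min-cut theorem, there is a flow inside $S'$, with edge capacities $w_e$, in which each $x$ supplies $\beta_x=w(x,R\setminus S')$ and each $v$ absorbs at most $\phi\mu_v$.

Decompose the flow into paths, allowing paths of length zero. For a path $\pi$ from $x$ to $v$, (R2) and (9) give
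$$r_Y(x)^2\le\operatorname{tr}\Big(Y\Big[\frac{M_v}{\mu_v}+\sum_{e\in\pi}\Gamma_e\Big]\Big).$$
When $\beta_x>0$, let $\Xi_x$ be the flow-weighted average of the bracket over paths starting at $x$. Then $r_Y(x)^2\le\operatorname{tr}(Y\Xi_x)$ for every $Y\succeq0$. The capacity and absorption bounds give
$$\sum_x\beta_x\Xi_x\preceq\phi M(S')+\Gamma(S')\preceq2\phi M(S').$$

For each edge with $x\in S'$ and $y\in R\setminus S'$, make three updates:

- add $w_{xy}$ to both $\mu_x$ and $\mu_y$;
- add $w_{xy}\Xi_x$ to $M_x$;
- add $2w_{xy}\big(\Xi_x+(F_x-F_y)^{\otimes2}\big)$ to $M_y$.

These preserve (R2), since $r_Y(y)^2\le2r_Y(x)^2+2|F_x-F_y|_Y^2$. They also preserve (R1) when $R$ is split into $S'$ and $R\setminus S'$.

The sum of $w_{xy}(F_x-F_y)^{\otimes2}$ over the cut is at most $\Gamma(S')\preceq\phi M(S')$. In terms of the values before the update, the total increases are therefore at most
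$$2\phi M(S')\ \text{ for }M\text{ on }S',\qquad 6\phi M(S')\ \text{ for }M\text{ on }R\setminus S',\qquad 2\phi\mu(S')\ \text{ for }\mu.\tag{10}$$

### C.2 The initial cuts

The $k$ sets of Lemma 1 have conductance at most $\tau$. Apply C.1 to each of them with $R=V$ and $\phi=1$. Compute all increments from the starting state, and then add them together. Call the resulting subsets $S_1,\dots,S_k$. These sets and their complement, if nonempty, become the regions.

Properties (R1) and (R2) hold, and (10) gives $M(V)\preceq27\Lambda I$. Also $w(S_a,V\setminus S_a)\le\tau d(S_a)$, and each edge is paid for at most twice. Hence $\mu(S_a)\le3\tau d(S_a)$.

### C.3 Further cuts

Suppose a region $R$ is not light and has a nonempty proper subset $S$ with
$$w(S,R\setminus S)\le L^{-1}\min\{\mu(S),\mu(R\setminus S)\}.\tag{11}$$
Choose the side $S$ with $\operatorname{tr}M(S)\le\frac12\operatorname{tr}M(R)$. Apply C.1 with $\phi=1/L$, and split $R$ into $S'$ and $R\setminus S'$. Repeat while possible. There are fewer than $p$ splits.

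Since $L\ge6$, (10) shows that the new budget of $S'$ has trace at most $\frac23\operatorname{tr}M(R)$. The new budget of $R\setminus S'$ has trace at most $\operatorname{tr}M(R)$. In particular, no region ever has trace above $27\Lambda k$. Thus
$$\omega(R)=1+\frac{40}L\log_+\frac{2k\operatorname{tr}M(R)}\Lambda$$
always lies in $[1,2]$.

For a region that is split, the argument of the logarithm exceeds $2$. So the new value of $\omega(S')$ is at most $\omega(R)-(40/L)\log(3/2)\le\omega(R)-16/L$. The new value of $\omega(R\setminus S')$ is at most $\omega(R)$. By (10), the change in $\sum_R\omega(R)M(R)$ is at most
$$-\frac{16}LM(S')+2\cdot\frac8LM(S')=0$$
in the semidefinite order. Hence $M(V)\preceq54\Lambda I$ at the end, which is (R3).

The same computation shows that $\sum_{R\subseteq S_a}\omega(R)\mu(R)$ never increases. This gives (R5).

Finally, let $R$ be a final region that is not light, so that (11) has no solution. Let $f$ be a signal on $R$ with $\mu$-median $t$, and let $g$ be $(f-t)_+$ or $(f-t)_-$. Write $\mathcal E_R$ for the energy on edges inside $R$. Integrating over the level sets of $g^2$, and then using Cauchy–Schwarz and $d\le\mu/\tau$, gives
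$$\frac1L\sum_{x\in R}\mu_xg(x)^2\le\sum_{\{x,y\}\subset R}w_{xy}|g(x)^2-g(y)^2|\le\Big(\frac2\tau\,\mathcal E_R(g)\sum_{x\in R}\mu_xg(x)^2\Big)^{1/2}.$$
So $\sum_{x\in R}\mu_xg(x)^2\le2\Lambda\mathcal E_R(g)$. Add the two choices of $g$, whose energies sum to at most $\mathcal E_R(f)$. Replacing the median by the mean only lowers the left side. Taking $f=\xi^TF$ for every $\xi$ proves (R4). ∎

## D Proof of Lemma 5 (Assignment)

Put $m=\operatorname{tr}(YM(R))$ and $\delta_{xy}=|F_x-F_y|_Y$. If $m=0$, then (R2) shows that $F_x\in\mathcal Z$ on $R$ and that $F$ agrees across every edge in $R$. The choice $c=F$ works.

Assume $m>0$. Set $r_0=\sqrt{m/\mu(R)}$ and $r_x=r_Y(x)+r_0$. By (R1) and (R2),
$$\tau\sum_{x\in R}d_xr_x^2\le\sum_{x\in R}\mu_xr_x^2\le4m,\qquad \sum_{e\subset R}w_e\delta_e^2\le\frac m{2\Lambda},\qquad \sum_{e\subset R}w_e\le\frac{\mu(R)}{2\tau}.\tag{12}$$

Choose $\beta$ uniformly from $[1,2)$, and independently order $\mathcal Z$ uniformly at random. Let $t_z(x)=\min\{2,|F_x-z|_Y/r_x\}$. Say that $z$ *captures* $x$ if $t_z(x)\le\beta$. The nearest centre always captures $x$. Let $c(x)$ be the first centre that does, so that $|F_x-c(x)|_Y\le2r_x$.

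Fix an edge $\{x,y\}\subset R$ with $r_x\ge r_y$. Since $r_y\ge r_x-\delta_{xy}$, the triangle inequality gives $|F_x-z|_Y\ge t_z(y)r_x-3\delta_{xy}$. If $t_z(y)<2$, it also gives $|F_x-z|_Y\le t_z(y)r_x+\delta_{xy}$. Hence $|t_z(x)-t_z(y)|\le3\delta_{xy}/r_x$.

Rank the centres by $\min\{t_z(x),t_z(y)\}$. If $c(x)\ne c(y)$, then the first centre in the random order that captures either endpoint captures exactly one. For this centre to have rank $i$, the value $\beta$ must lie between $t_z(x)$ and $t_z(y)$, and $z$ must precede the $i-1$ centres of lower rank. With $\gamma=1+\log(2k)\le L/80$, we obtain
$$\Pr\big(c(x)\ne c(y)\big)\le\frac{3\gamma\,\delta_{xy}}{\max\{r_x,r_y\}}.$$

By (12), the $\mu$-weighted part of $\operatorname{tr}(YB_R)$ is always at most $16m$. Let $Z$ be its $b$-weighted part. A cut edge contributes at most $8w_{xy}\max\{r_x,r_y\}^2$ to $Z$. Cauchy–Schwarz, (12) and $\Lambda\tau=L^2$ give
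$$\mathbb EZ\le24\gamma\sqrt{\frac m{2\Lambda}\cdot\frac{4m}\tau}\le0.43\,m,\qquad \mathbb E\,b(R)\le\frac{6\gamma}{r_0}\sqrt{\frac m{2\Lambda}\cdot\frac{\mu(R)}{2\tau}}\le0.04\,\mu(R).$$
By Markov's inequality, $Z\le m$ and $b(R)\le\mu(R)$ hold together with probability more than $1/2$. ∎

## E Proof of Theorem 2 (Lower Bounds)

**(a)** The coarse graph is connected, its edges have weight at least $1$, and its degrees sum to $2p$. Walk around a spanning tree of it. This gives a sequence of $2N-1$ positions that uses each tree edge twice. Place the degree of each supernode as a mass $m_i$ at its first position, and put $m_i=0$ elsewhere. A coarse signal $g$ then satisfies
$$\|g\|^2=\sum_im_ig_i^2,\qquad \sum_i(g_{i+1}-g_i)^2\le2\mathcal E(g).$$

Give position $i$ the weight $1/(2N)+m_i/(2p)$. The total weight lies strictly between $1$ and $2$. Scan the sequence, and mark a position whenever the weight accumulated since the previous mark exceeds $2/j$. There are between $1$ and $j-1$ marks. Each run of unmarked positions is adjacent to a mark, and has length at most $4N/j$ and mass at most $4p/j$.

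If $g$ vanishes at the marks, Cauchy–Schwarz along each run gives $\|g\|^2\le32pN\mathcal E(g)/j^2$. These signals form a subspace of codimension at most $j-1$, so $\tilde\lambda_j\ge j^2/(32pN)$.

On the cycle, $\lambda_j=2\sin^2(\pi\lfloor j/2\rfloor/p)$. Thus $\lambda_j\le\pi^2j^2/(2p^2)$ and $\lambda_{k+1}\ge2k^2/p^2$. This gives $\lambda_j/\sqrt{\lambda_{k+1}}\le3.5j^2/(pk)$, which proves (a).

**(b)** We adapt the noisy hypercube example of Lee et al. (2014). Take $V=\{0,1\}^k$ and $w_{xy}=\zeta^{|x-y|}$, including loops, where $|x-y|$ is Hamming distance and $\zeta=\log8/\log(4k)<1$. The matrix $D^{-1}A$ has eigenvalues $((1-\zeta)/(1+\zeta))^i\ge0$ with multiplicities $\binom ki$. So $\lambda_k=\lambda_{k+1}\le2\zeta$.

By Bonami's hypercontractive inequality, a walk started uniformly in $S$ is in $S$ after one step with probability at most $(|S|/2^k)^\zeta$. Summing over the supernodes and using concavity gives
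$$\sum_{j\le N}(1-\tilde\lambda_j)=\operatorname{tr}(D_C^{-1}C^TAC)\le N^{1-\zeta}\le k/2 .$$
Every term is nonnegative, so $\tilde\lambda_k\ge1/2$. The claim follows from $\lambda_k/\sqrt{\lambda_{k+1}}\le\sqrt{2\zeta}$.

**(c)** Take a star with $k$ leaves and unit edge weights, and add a loop of weight $k-1$ at each leaf. All degrees equal $k$. We have $\lambda_k=1/k$ and $\lambda_{k+1}=1+1/k$.

A coarsening with $k$ supernodes merges exactly one pair of nodes. The supernode containing the centre therefore has conductance at least $(k-1)/(2k)$. Since $\tilde\lambda_k$ is the largest coarse eigenvalue, $\tilde\lambda_k\ge(k-1)/(2k)$. ∎
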